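# Exactly Adaptive Disorder Detection under Simultaneous Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several counting processes, such as the trades-through at successive limits of an order book, have their intensities multiplied by $\rho$ at an unobserved time. They may jump together in an arbitrary and unknown way. Delay and false alarms are counted in events, under Lorden's criterion. Chevalier, Hafsi and Ly Vath state that the CUSUM of the total count remains optimal in this setting, with an unchanged average run length. We give counterexamples to both statements and prove a replacement. For $\rho>1$, we construct one detector that meets the false alarm constraint under every dependence and is exactly minimax, for all $k$ at once, over the models in which at most $k$ processes jump together. The detector is not told $k$. This holds whenever the prescribed run length exceeds a constant, depending only on $\rho$, times the number of processes. For $\rho<1$, we prove that such adaptation is impossible. In both cases, the detector is exactly minimax over all models and first-order minimax for each law of the jump sizes.

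**Keywords:** Quickest Detection, Minimax Optimality, Adaptation, CUSUM, Simultaneous Jumps, Trades-through.

## 1 Introduction

An order that exhausts several limits of an order book is a sign of scarce liquidity. Pomponio and Abergel [1] study these trades-through empirically, and Muni Toke and Pomponio [2] model them by Hawkes processes. Chevalier, Hafsi and Ly Vath [3] propose to detect liquidity regimes by monitoring their intensity. One order can cross several limits, so the monitored processes jump simultaneously.

The minimax theory of disorder detection begins with the CUSUM rule of Page [4]. Lorden [5] proves its asymptotic optimality for independent observations, and Moustakides [6] its exact optimality. El Karoui, Loisel and Salhi [7] prove exact optimality for a proportional change in a stochastic intensity, with unit jumps and with time counted in events. Figueroa-López and Ólafsson [8] treat Lévy processes, which allows larger jumps when their law is known. Theorems 3.1–3.4 of [3] assert that the formulas and the optimality result of [7] carry over unchanged to simultaneous jumps. Section 4 shows that they do not. The difficulty is that the individual intensities do not determine the joint law.

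For incompletely specified laws, Unnikrishnan, Veeravalli and Meyn [9] obtain an exactly minimax CUSUM for one fixed pair of uncertainty classes, under a stochastic ordering condition. Shin, Ramdas and Rinaldo [10] control false alarms over nonparametric classes by means of e-detectors. With these, Ram and Ramdas [11] attain the first-order optimal delay for every post-change law of bounded observations. The exact result is tuned to one class, and the adaptive result is asymptotic.

This paper obtains exactness and adaptation together. Let $J(p)$ be the optimal delay of [7] at run length $p$. For an increase in intensity, our main result (Theorem 3.3) gives a single detector with two properties:

- its run length is at least $\pi$, however the processes jump together;
- its delay is at most $kJ(\pi/k)$ whenever at most $k$ of them jump together.

A detector that is told $k$ cannot improve this bound by any amount. The case $k=1$ is the setting of [7]. To our knowledge, exact minimaxity on a whole chain of uncertainty classes has not been obtained before for Lorden's criterion. For a decrease in intensity, no detector is minimax for two values of $k$. In both cases, our detector also has the first-order adaptivity of [11], at no cost to its exact optimality.

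Section 2 describes the models. Section 3 constructs the detector and states the results. Section 4 compares it with the CUSUM of the total count. The proofs are in the appendix.

## 2 Trades-Through Modelling and Simultaneous Jumps

Fix $D\ge1$ and $\rho>0$ with $\rho\ne1$. Put
$$\beta=\frac{\rho-1}{\log\rho},\qquad a=|\log\rho|,\qquad \sigma=\operatorname{sign}(\rho-1),\qquad \iota=\rho\log\rho-\rho+1 .$$
Then $\beta$ lies strictly between $1$ and $\rho$, and $\iota=a|\rho-\beta|$.

**Definition 2.1 (Model).** A model consists of a right-continuous filtration $(\mathcal F_t)$, probabilities $(\mathbb P_\theta)_{\theta\in[0,\infty]}$, and adapted processes $N^i,\Lambda^i$, $1\le i\le D$, starting from $0$. Each $N^i$ is a non-explosive counting process with unit jumps, and each $\Lambda^i$ is continuous and nondecreasing. Under $\mathbb P_\theta$, the compensator of $N^i$ is
$$\Lambda^i(t\wedge\theta)+\rho\big(\Lambda^i(t)-\Lambda^i(t\wedge\theta)\big).$$
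We write $N=\sum_iN^i$, $\Lambda=\sum_i\Lambda^i$ and $U=N-\beta\Lambda$, and assume $\Lambda(\infty)=\infty$.

A jump of $N$ is called a *batch*. Let $\mathcal M_k$ be the class of models in which all batches have size at most $k$. Thus $\mathcal M_1\subset\dots\subset\mathcal M_D$, and $\mathcal M_D$ contains every model. The intensities may be of Cox or Hawkes type. The law of the batch sizes may depend on the past and may change at $\theta$. For trades-through, the size of a batch is the number of limits consumed.

**Definition 2.2 (Pure and Poisson models).** A model is *pure of order $k$* if all batches have size $k$ and
$$\frac{d\mathbb P_\theta}{d\mathbb P_\infty}\Big|_{\mathcal F_t}=\rho^{(U(t)-U(t\wedge\theta))/k}.$$
Let $r,q\in\mathbb R_+^D$ satisfy $\sum_j jr_j=1$ and $\sum_j jq_j=\rho$. In the *Poisson model* $\mathsf P(r,q)$, batches of size $j$ arrive at rate $r_j$ before $\theta$ and at rate $q_j$ afterwards. Each batch hits a uniformly chosen set of components, so $\Lambda^i(t)=t/D$. The Poisson model with all batches of size $k$ is pure, and is denoted by $\mathsf P_k$.

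**Remark 2.1.** The horizon is infinite, as in [7]. A finite horizon appears in [3], but the run length formulas stated there do not depend on it.

## 3 Sequential Change-Point Detection: An Adaptive CUSUM-Based Stopping Scheme

We use the criteria of [3, 7]:
$$\mathrm{ARL}(\tau)=\mathbb E_\infty N(\tau),\qquad \mathcal C(\tau)=\sup_{\theta<\infty}\operatorname{ess\,sup}\mathbb E_\theta\big[(N(\tau)-N(\theta))^+\mid\mathcal F_\theta\big].$$
Fix $\pi>0$. A stopping time is *optimal in a model* if it minimizes $\mathcal C$ subject to $\mathrm{ARL}\ge\pi$.

A *detector* is a stopping rule that is the same for all models. It may use the past of $(N^i,\Lambda^i)_{i\le D}$ and one fresh independent uniform variable at each batch. These variables belong to the filtration once drawn. A detector is *minimax on $\mathcal M_k$* if it minimizes $\sup_{\mathcal M_k}\mathcal C$ subject to $\inf_{\mathcal M_k}\mathrm{ARL}\ge\pi$.

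The CUSUM process of the total count is $\sigma U(t)-\inf_{w\le t}\sigma U(w)$. Let $T_{\rm C}(m)$ be the first time it exceeds $m$ (reaches $m$, if $\rho<1$).

### 3.1 Performance functions for unit jumps

The following functions come from [7]. Let $W$ vanish on $(-\infty,0)$, be continuous on $[0,\infty)$, and solve
$$W(0)=1/\beta,\qquad \beta W'(x)=W(x)-W(x-1),\tag{1}$$
where $W'$ is the right derivative. Then $\widetilde W(x)=\rho^{x+1}W(x)$ solves (1) with $\beta/\rho$ in place of $\beta$. Put $\omega=W'/W$ and $\widetilde\omega=\widetilde W'/\widetilde W=\omega+\log\rho$.

For $\rho<1$ and $m>0$, set
$$\Phi(z)=\int_0^zW,\qquad \Psi(z)=\int_0^z\widetilde W,\qquad p=\Phi(m),\qquad J(p)=\Psi(m),\qquad p_*=0 .$$
For $\rho>1$ and $m>1$, set
$$h(z)=\frac{W(m-z)}{\omega(m)}-\int_0^{m-z}W,\qquad \tilde h(z)=\frac{\widetilde W(m-z)}{\widetilde\omega(m)}-\int_0^{m-z}\widetilde W .$$
Both vanish for $z>m$. In this case set
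$$p=h(0),\quad J(p)=\tilde h(0),\quad \Phi=p-h,\quad \Psi=J(p)-\tilde h,\quad p_*=1+(1-e^{-1/\beta})^{-1}.$$

By [7], in a pure model of order $1$, the time $T_{\rm C}(m)$ has run length $p=p(m)$ and delay $J(p)$, and it is optimal. Lorden's theorem (recalled in A.6), applied to a Poisson process, gives
$$J(p)\sim\rho\,\iota^{-1}\log p\qquad(p\to\infty).\tag{2}$$

A unit jump moves the CUSUM process from $z$ to $z^*=(z+\sigma)^+$. Define
$$H(z)=\Phi(z^*)-\Phi(z),\qquad b(z)=\Psi(z^*)-\Psi(z)-1 .$$
Define $v_p$ by $v_p(\Phi(z))=\Psi(z)$ for $0\le z\le m$. Extend it continuously, so that it is affine on $[\Phi(m),p]$ and equal to $J(p)$ on $[p,\infty)$.

**Lemma 3.1.** *The map $m\mapsto p$ is an increasing bijection onto $(p_*,\infty)$, and $\Phi$ is strictly increasing on $[0,m]$. On $[0,m]$, and on all of $\mathbb R_+$ if $\rho<1$,*
$$H=1+\sigma\beta\Phi',\qquad b=\sigma\frac\beta\rho\Psi',\qquad \Psi'(z)=\kappa e^{-az}\Phi'(z).\tag{3}$$
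*Here $\kappa=\rho$ if $\rho<1$, and $\kappa=\rho^{m+1}\omega(m)/\widetilde\omega(m)$ if $\rho>1$. Derivatives are taken from the left where the two sides differ. The function $v_p$ is concave, with slope $\kappa e^{-az}$ at $\Phi(z)$ and slope $\kappa e^{-am}$ on $(\Phi(m),p)$. If $\rho>1$, then $\Phi'(0)=0$ and $\Phi(1)=\Psi(1)=v_p(1)=1$.*

*Proof.* See A.1.

Put $J_k(\pi)=kJ(\pi/k)$. The next lower bound is that of [7], applied to $N/k$. We prove it again because we need the equality case.

**Proposition 3.1.** *Let $\pi>kp_*$. In a pure model of order $k$, $\mathrm{ARL}(\tau)\ge\pi$ implies $\mathcal C(\tau)\ge J_k(\pi)$. If $\rho<1$ and the model is $\mathsf P_k$, equality forces $\tau=T_{\rm C}(k\,m(\pi/k))$, $\mathbb P_\infty$-almost surely.*

*Proof.* See A.2.

### 3.2 The detector

The detector runs a CUSUM process $Z$ for which a batch of size $K$ is one unit. We call $K$ the *scale*. At scale $K$, the quantities $m,\Phi,\Psi,H,b,v$ are always those of $p=\pi/K$.

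The process $Y=K\Phi(Z)$ is the part of the false alarm budget already spent. We change scale while conserving $Y$. The concavity of $v$ also leaves a surplus at each batch smaller than $K$, and part of this surplus is paid into a reserve $S$.

**Definition 3.1.** Let $\pi>Dp_*$. Start from $Z=0$, with $K=1$ if $\rho>1$ and $K=D$ if $\rho<1$. Between batches, $dZ=-\sigma\beta\,d\Lambda/K$, with $Z$ held at $0$ when it would become negative. At a batch of size $j$, proceed as follows.

1. If $\rho>1$ and $Z=0$, reset $K$ to $j$. In all cases, put $y=\Phi(Z)$ and $H=H(Z)$.
2. If $j\ge K$, put $y'=\min\{\pi/j,\ (K/j)y+H\}$ and $\delta=0$, and change the scale to $j$.
3. If $j<K$, keep the scale. With $\alpha=j/K$, put
$$\Gamma=v(y+\alpha H)-(1-\alpha)v(y)-\alpha v(y+H)\ge0 .$$
Define $y'\in[0,\pi/K]$ by $v(y')=v(y+\alpha H)-\Gamma/2$, and put $\delta=K(y+\alpha H-y')\ge0$.
4. Now use the functions of the new scale. If $y'>\Phi(m)$, replace $y'$ at random by $\Phi(m)$ or $p$, preserving its mean. Put $Y=Ky'$ and, if $Y<\pi$, put $Z=\Phi^{-1}(y')$.

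Let $t_n,j_n,\delta_n$ be the time, size and deposit $\delta$ of the $n$-th batch. Let $\mu$ be the uniform law on $(0,\rho-1)$ if $\rho>1$, and on $(-1/D,0)$ if $\rho<1$. Set
$$\mathcal E^\zeta(t)=e^{-\zeta\Lambda(t)}\prod_{t_n\le t}(1+\zeta j_n),\qquad S(t)=\sum_{t_n\le t}\delta_n\int\frac{\mathcal E^\zeta(t)}{\mathcal E^\zeta(t_n)}\,\mu(d\zeta).$$
The detector is
$$T_\pi=\inf\{t:\ Y(t)+S(t)\ge\pi\}.$$

**Remark 3.1.** Like the rule of [3], the detector observes only $(N,\Lambda)$. For $\rho<1$, the scale stays equal to $D$. For $\rho>1$, it is the largest batch of the current excursion of $Z$, and $D$ is not used. The reserve is a mixture of Shiryaev–Roberts type, borrowed from [10, 11]; what is new is how it is funded. It is needed only for Theorem 3.4.

### 3.3 Average run length and optimality

**Theorem 3.1 (Run length).** *Let $\pi>Dp_*$. Then $\mathrm{ARL}(T_\pi)\ge\pi$ in every model. Suppose that all batches have size $k$, with $k=D$ if $\rho<1$. Then $T_\pi=T_{\rm C}(k\,m(\pi/k))$ and $\mathrm{ARL}(T_\pi)=\pi$.*

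*Proof.* See A.3.

**Theorem 3.2 (Decrease).** *Let $\rho<1$ and $\pi>0$. Then $T_\pi$ is minimax on $\mathcal M_D$, with value $J_D(\pi)$. If $k\ne l$, no detector is optimal in both $\mathsf P_k$ and $\mathsf P_l$, and none is minimax on both $\mathcal M_k$ and $\mathcal M_l$.*

*Proof.* See A.4.

For an increase, the obstruction disappears. This is the main result.

**Theorem 3.3 (Increase: exact adaptation).** *For each $\rho>1$ there is a constant $p_0$, depending only on $\rho$, with the following property. For all $D\ge1$ and $\pi\ge p_0D$, the detector $T_\pi$ is minimax on each of $\mathcal M_1,\dots,\mathcal M_D$, and*
$$\sup_{\mathcal M_k}\mathcal C(T_\pi)=kJ(\pi/k),\qquad k=1,\dots,D .$$
*It is also optimal, among all stopping times, in every pure model of every order.*

*Proof.* See A.5.

**Remark 3.2.** The proof of the delay bound does not use that batch sizes are integers. It therefore applies when $N$ is a cumulative volume with jumps in $(0,k]$. The bound also holds if the post-change factor is any predictable process that is at least $\rho$, because the integrand in (7) below is nonnegative.

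The last result describes the delay for a given mixture of batch sizes. For $q\in\mathbb R_+^D$ with $\sum_j jq_j=\rho$, let $\mathcal M(q)$ be the class of models in which, after $\theta$, batches of size $j$ have compensator $q_j\,d\Lambda$. Put
$$I(q)=\sup_{\zeta>-1/D}f_q(\zeta),\qquad f_q(\zeta)=\sum_jq_j\log(1+\zeta j)-\zeta .$$

**Theorem 3.4 (Every batch law).** *Let $\rho\ne1$ and fix $D$. For every $q$, as $\pi\to\infty$,*
$$\sup_{\mathcal M(q)}\mathcal C(T_\pi)\ \sim\ \inf_\tau\sup_{\mathcal M(q)}\mathcal C(\tau)\ \sim\ \frac{\rho\log\pi}{I(q)},$$
*where the infimum is over detectors with $\mathrm{ARL}\ge\pi$ in every model.*

*Proof.* See A.6.

## 4 Comparison with the CUSUM of the Total Count

The argument of [3] uses $\rho^{U}$ as a likelihood ratio. With simultaneous jumps it is not one. In $\mathsf P_k$ with $k\ge2$ and $t>0$,
$$\mathbb E_\infty\rho^{U(t)}=\exp\big\{t\big[(\rho^k-1)/k-(\rho-1)\big]\big\}>1 .$$
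The conclusions fail as well.

**Proposition 4.1.** *Let $\rho\ne1$ and let $m\to\infty$.*

1. *In $\mathsf P_k$, $\mathrm{ARL}(T_{\rm C}(m))=k\,p(m/k)=p(m)^{1/k+o(1)}$.*
2. *Consider $\mathsf P(r,\rho r)$, where $r$ charges at least two sizes. The ratio of $\mathcal C(T_{\rm C}(m))$ to the least delay at the same run length has lower limit strictly greater than $1$.*

*Proof.* See A.7.

Part 1 contradicts the value $p(m)$ given in Theorems 3.1–3.2 of [3]. Part 2 contradicts the optimality stated in Theorems 3.3–3.4 of [3]. Only the law of $(N,\Lambda)$ matters in these examples, so they include Poisson trades-through with independent depths.

Raising the threshold restores the false alarm constraint, but at a high price. By part 1, validity on $\mathcal M_D$ requires $m\ge D\,m(\pi/D)$. The delay in $\mathsf P_1$ is then at least $(D-o(1))J(\pi)$. For $\rho>1$, the detector $T_\pi$ is valid on $\mathcal M_D$ and has delay exactly $J(\pi)$ in $\mathsf P_1$.

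## 5 Conclusion and discussions

When intensities increase, not knowing how many processes can jump together costs nothing in minimax delay. When they decrease, a choice is unavoidable: the detector must decide how long a silence to tolerate before it has seen any batch.

Some questions remain. We have not computed $p_0$, and we do not know whether Theorem 3.3 holds for all $\pi>Dp_*$. For a fixed mixture of batch sizes, our result is only of first order. The finite-horizon problem is not treated.

## A Appendix

Unless stated otherwise, the positive constants $c,c_0,c_1,\dots$, and those implicit in $\asymp$, depend only on $\rho$. The value of $c$ may change between occurrences.

### A.1 Proof of Lemma 3.1, and two estimates

*Proof of Lemma 3.1.* Integrating (1) gives
$$\beta W(x)=1+\int_{x-1}^xW,\qquad x\ge0.\tag{4}$$
On $[0,1)$, $W(x)=e^{x/\beta}/\beta$. For $x\ge1$, $\beta W'(x)=\int_{x-1}^xW'$. Hence $W'>0$. The first two identities in (3) follow by substitution from (1), (4) and their analogues for $\widetilde W$. For $\rho<1$, the remaining claims are immediate.

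Let $\rho>1$. We have $\omega=1/\beta$ on $[0,1)$, and
$$\beta\omega(x)=1-\exp\Big(-\int_{x-1}^x\omega\Big),\qquad x\ge1.$$
So $\omega(1)<\omega(0)$, and for $x\ge1$ the right derivative $\omega'(x)$ has the sign of $\omega(x)-\omega(x-1)$. Suppose there were a first $x_0>1$ with $\omega(x_0)\ge\omega(x_0-1)$. Then $\omega$ would decrease strictly on $[1,x_0]$, which gives $\omega(x_0)<\omega(x_0-1)$, a contradiction. Thus $\omega'<0$ on $[1,\infty)$.

Differentiation gives
$$\Phi'(z)=W(m-z)\Big(\frac{\omega(m-z)}{\omega(m)}-1\Big),\qquad \frac{dp}{dm}=-\frac{W\omega'}{\omega^2}(m),\qquad \frac{dJ}{dm}=-\frac{\widetilde W\omega'}{\widetilde\omega^2}(m).\tag{5}$$
The analogous formula for $\Psi'$ gives the third identity in (3). The jumps of $\Psi$ and $\Phi$ at $m$ have ratio $\tilde h(m)/h(m)=\kappa e^{-am}$. This proves the claims about the slopes of $v_p$. Also $\Phi'(0)=0$, so (3) gives $\Phi(1)=\Psi(1)=1$. Direct evaluation gives $p\to p_*$ as $m\downarrow1$. Finally, $p\to\infty$ as $m\to\infty$, by part (a) of the next lemma. ∎

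**Lemma A.1.** *Let $\rho>1$.*

(a) *On $[0,m]$, $H(z)\asymp1+\Phi(z)\asymp\rho^z$, $H\ge1$ and $0\le b\le c$. Moreover $p\asymp\rho^m$, $\kappa\asymp1$, and $v_p'(y)\asymp1/(1+y)$ on $[0,p)$.*

(b) *If $p_*<p'\le p$, then $v_p-v_{p'}\le J(p)-J(p')\le c\log(p/p')$.*

(c) *Fix $B>1$ and $\varepsilon>0$. If $p'$ is large enough and $p\ge p'$, then the function $H$ associated with $p$ increases on $[0,B]$, and*
$$|v_p(y)-v_{p'}(y)|\le\varepsilon(1-p'/p)(y-1),\qquad 1\le y\le B .$$

*Proof.* By (4), $W$ increases to $1/(\beta-1)$. The function $g(x)=\rho^xW'(x)$ satisfies
$$g(x)=\int_0^1g(x-w)\,\beta^{-1}\rho^w\,dw,\qquad x\ge1,$$
and the kernel is a probability density. So $g$ stays between its positive bounds on $[0,1)$, and it converges by the key renewal theorem. For $x>2$, (1) gives
$$g'(x)=ag(x)+\beta^{-1}\big(g(x)-\rho g(x-1)\big),$$
which tends to $0$. In terms of $g$,
$$\Phi'(z)=\rho^zW(m)\frac{g(m-z)}{g(m)}-W(m-z),\qquad \kappa=\frac{\rho g(m)}{W'(m)+aW(m)}.\tag{6}$$

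(a) Since $\Phi'\ge0$ and $W\asymp1$, (6) gives $H=1+\beta\Phi'\asymp\rho^z$ and $\kappa\asymp1$. Integration gives $\Phi(z)\le c\rho^z$. For $z\ge1$ we have $\Phi(z)\ge H(z-1)$. Also $p=\Phi(m)+H(m)$. The bounds on $b$ and $v_p'$ follow from Lemma 3.1.

(b) The graph of $v_p$ over $[0,p]$ is described by
$$y=\frac{W(m)-\lambda W(\xi)}{\omega(m)}-\int_\xi^mW,\qquad J(p)-v_p(y)=\frac{\lambda\widetilde W(\xi)}{\widetilde\omega(m)}-\int_0^\xi\widetilde W,$$
where either $\lambda=1$ and $0\le\xi\le m$, or $\xi=0$ and $0\le\lambda\le1$. For fixed $(\xi,\lambda)$, both right-hand sides are nondecreasing in $m$. Indeed, the first has derivative $-\omega'(m)(W(m)-\lambda W(\xi))/\omega(m)^2$, and $\widetilde\omega$ decreases.

Since $v_p$ is nondecreasing, it follows that $J(p)-v_p(y)\ge J(p')-v_{p'}(y)$ for $y\le p'$. For $y>p'$ this is trivial. Finally, (5) gives $J'(p)=\kappa^2\rho^{-m-1}\le c/p$.

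(c) Let $m\to\infty$. By (6), $\Phi'(z)\to(\rho^z-1)/(\beta-1)$ and $\partial_m\Phi'(z)\to0$, locally uniformly in $z$. Likewise $\kappa$ converges and $\partial_m\kappa\to0$. In particular, $H'(z)=\Phi'(z+1)-\Phi'(z)$ is eventually positive on $[0,B]$.

For $y\in[1,B]$, the point $z=\Phi^{-1}(y)$ stays in a compact subset of $[1,\infty)$, on which $\Phi'$ is bounded below. Hence $v_p'(y)=\kappa\rho^{-z}$ converges, and its derivative in $m$ tends to $0$, uniformly on $[1,B]$.

Since $-\omega'/\omega=a-g'/g+\omega\to a$, (5) and (a) give $d\log p/dm\asymp1$ for large $m$. Therefore, for large $p'$,
$$|v_p'-v_{p'}'|\le\tfrac\varepsilon2\min\{1,\log(p/p')\}\le\varepsilon(1-p'/p)\quad\text{on }[1,B].$$
Integrate from $1$, where both functions equal $1$. ∎

**Lemma A.2.** *Let $\rho\ne1$ and $0<\gamma\le1$. Suppose that $0\le z\le m-\gamma$ if $\rho>1$, and that $\gamma\le z\le m$ if $\rho<1$. For large $p$, step 3 of Definition 3.1 at $Z=z$ gives*
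$$\Gamma\ge c_\gamma\,\alpha(1-\alpha)e^{-az},\qquad \delta\ge c_\gamma K\alpha(1-\alpha),$$
*where $c_\gamma>0$ depends only on $\rho$ and $\gamma$.*

*Proof.* The Green function representation of a concave function gives
$$\Gamma\ge\alpha(1-\alpha)\int\operatorname{dist}(w,\{y,y+H\})\,(-dv')(w),$$
where the integral is over the interval between $y$ and $y+H$.

Let $V=[z+\gamma/2,z+\gamma]$ if $\rho>1$, and $V=[z-\gamma/2,z]$ if $\rho<1$. This interval lies in $[0,m]$, between $z$ and $z^*$. On $V$, $\Phi'$ is bounded below by a positive constant. For $\rho<1$ this holds because $W\ge1/\beta$. For $\rho>1$, (5) gives
$$\Phi'\ge\beta^{-1}\Big(\frac{\omega(m-\gamma/2)}{\omega(m)}-1\Big)\longrightarrow\beta^{-1}(\rho^{\gamma/2}-1).$$
So the image under $\Phi$ of the middle third of $V$ stays a fixed distance from $y$ and $y+H$. Across this image, $v'$ drops by at least a constant times $e^{-az}$. This proves the first bound.

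The second follows because $y'$ lies between $y$ and $y+H$, where $v'\le\kappa e^{a}e^{-az}$. ∎

### A.2 Proof of Proposition 3.1

The method is that of [6, 7]. Dividing $N$ and $\Lambda$ by $k$, we may take $k=1$ and $p=\pi$. Let $Z$ be the CUSUM process, and put
$$M(t)=\sup_{w\le t}\rho^{-U(w)},\qquad R=\rho^UM=e^{aZ}.$$
Suppose that $\mathrm{ARL}(\tau)\ge p$ and $d':=\mathcal C(\tau)\le d:=J(p)$. Let $\tau_n=\tau\wedge n\wedge\inf\{t:N(t)+\Lambda(t)\ge n\}$.

By Bayes' formula, the process $\mathbb E_0[N(\tau_n)-N(t\wedge\tau_n)\mid\mathcal F_t]$ is at most $d'$ for each $t$. By right-continuity, this holds for all $t$ simultaneously. Integration by parts and optional projection give
$$\mathbb E_0\int_0^{\tau_n}M(t-)\,dN(t)=\mathbb E_0\Big[N(\tau_n)+\int_{(0,\tau_n]}\big(N(\tau_n)-N(t)\big)\,dM(t)\Big]\le d'\,\mathbb E_0M(\tau_n).$$
After compensation and a change of measure, this reads
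$$\rho\,\mathbb E_\infty\int_0^{\tau_n}R\,d\Lambda\le d'\,\mathbb E_\infty R(\tau_n).$$

The function $G(z)=e^{az}\Psi(z)-\kappa\Phi(z)$ is continuous, including at $m$, and $G(0)=G'(0)=0$. Wherever (3) holds, it gives
$$G(z^*)-G(z)-\sigma\beta G'(z)=\rho e^{az}-\kappa .$$
For $\rho>1$ and $z>m$, the left side is $0$ and the right side is positive. Dynkin's formula therefore yields
$$\mathbb E_\infty G(Z(\tau_n))\le d'\,\mathbb E_\infty R(\tau_n)-\kappa\,\mathbb E_\infty N(\tau_n).$$
Put $F(z)=e^{az}(\Psi(z)-d)-\kappa(\Phi(z)-p)$. Since $d\Psi=\kappa e^{-az}d\Phi$ as measures, $F\ge0$. If $\rho<1$, $F$ vanishes only at $m$. As $R\ge1$, we obtain
$$\mathbb E_\infty F(Z(\tau_n))+(d-d')+\kappa\,\mathbb E_\infty N(\tau_n)\le\kappa p .$$
Letting $n\to\infty$ shows that $d'=d$ and $\mathrm{ARL}(\tau)=p$. This proves the lower bound. It also shows that $\tau<\infty$ and, by Fatou's lemma, that $F(Z(\tau))=0$, $\mathbb P_\infty$-almost surely.

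If $\rho<1$, it follows that $\tau\ge T_{\rm C}(m)$. In the Poisson model the two times have the same finite mean, so they coincide. ∎

### A.3 Proof of Theorem 3.1

Let $\Sigma(t)=\sum_{t_n\le t}\delta_n$. Between batches, (3) gives $dY=(1-H)\,d\Lambda$. At a batch of size $j$, the sum $Y+\Sigma$ increases by at most $jH$ before the randomization in step 4. Hence, up to $T_\pi$,
$$d(Y+\Sigma-N)\le\big(H(Z(t-))-1\big)(dN-d\Lambda)+dM,$$
where the local martingale $M$ collects the centred increments of step 4.

Since $d\mathcal E^\zeta=\zeta\mathcal E^\zeta(t-)(dN-d\Lambda)$, the process $S-\Sigma$ is a $\mathbb P_\infty$-local martingale. For a localizing sequence $\tau_n$, we get
$$\mathbb E_\infty(Y+S)(T_\pi\wedge\tau_n)\le\mathbb E_\infty N(T_\pi\wedge\tau_n).$$
If $\mathrm{ARL}(T_\pi)$ is finite, then so is $\mathbb E_\infty\Lambda(T_\pi)$, and thus $T_\pi<\infty$. Fatou's lemma gives $\mathrm{ARL}(T_\pi)\ge\pi$.

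Under the hypothesis of the second claim, each batch moves $Z$ from $z$ to $z^*$ at scale $k$, and $S=0$. So $T_\pi$ is the stated CUSUM time. The inequalities above are then equalities, and $Y\le\pi$ gives $\mathrm{ARL}(T_\pi)\le\pi$. ∎

### A.4 A verification lemma and the proof of Theorem 3.2

**Lemma A.3.** *For each scale $K$ that can occur, let $\phi_K$ be a nondecreasing $C^1$ function with $\phi_K(0)=0$. Put $x=v_{\pi/K}(Y/K)$ and $u=K\phi_K(x)$. Suppose that:*

(V1) *$K\phi_K(J(\pi/K))\le d$ for each such $K$;*

(V2) *a batch of any possible size $j$ increases $u$ by at least $j(1+b(Z)\phi_K'(x))$ on average over step 4, where $K,Z,x$ are taken just before the batch.*

*Then $\mathcal C(T_\pi)\le d$.*

*Proof.* Before the alarm, $x=\Psi(Z)$. So (3) gives $du=-\rho b\phi_K'(x)\,d\Lambda$ between batches. With (V2),
$$d(u-N)\ge b\,\phi_K'(x)\,(dN-\rho\,d\Lambda)+dM,\tag{7}$$
where the integrand is evaluated at $t-$ and $M$ is a local martingale coming from step 4. After $\theta$, the right side is the differential of a $\mathbb P_\theta$-local martingale. By (V1), $0\le u\le d$. Localization and monotone convergence give $\mathbb E_\theta[(N(T_\pi)-N(\theta))^+\mid\mathcal F_\theta]\le d$. ∎

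Suppose that the scale stays equal to $K$, and take $\phi_K(x)=x$. Step 4 does not change the mean of $u$, because $v$ is affine on $[\Phi(m),p]$. A batch of size $K$ adds $K(1+b)$ to $u$. A batch of size $j<K$ adds $j(1+b)+K\Gamma/2$. Hence:

(∗) *From any stopping time after $\theta$ at which the scale is and remains $K$, the conditional expected number of further events until the alarm is at most $J_K(\pi)$.*

*Proof of Theorem 3.2.* The first claim follows from (∗), Theorem 3.1 and Proposition 3.1. Running the detector with $k$ in place of $D$ shows likewise that the minimax value on $\mathcal M_k$ is $J_k(\pi)$. So a detector that is minimax on $\mathcal M_k$ is optimal in $\mathsf P_k$.

On the path with no batch and $\Lambda^i(t)=t/D$, a detector stops at a deterministic time $t^*\in[0,\infty]$. In $\mathsf P_k$, this path is followed up to any finite time with positive probability. If the detector is optimal in $\mathsf P_k$, Proposition 3.1 gives
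$$t^*=\frac{km_k}{\beta}=\frac\pi\beta\,\frac{m_k}{\Phi(m_k)},\qquad\text{where }\Phi(m_k)=\frac\pi k .$$
The function $\Phi$ is strictly convex and vanishes at $0$. So this expression is strictly increasing in $k$, and at most one $k$ is possible. ∎

### A.5 Proof of Theorem 3.3

The main step is to compare $Kx$ before and after a change of scale.

**Lemma A.4.** *Let $\rho>1$. There is $c_0>0$ such that, for each $\varepsilon>0$, the following holds when $p'$ is large enough. Let $p>p'$ and $s=p'/p$. For $0\le z\le m(p)$, evaluate $y=\Phi(z)$, $x=\Psi(z)$, $H=H(z)$ and $b=b(z)$ with parameter $p$. Put*
$$A=v_{p'}(sy+H)-sx-1-b .$$
*Then $A\ge-\varepsilon(1-s)b$ if $x\le1/4$, and $A\ge c_0(1-s)(sx+b)$ if $x>1/4$.*

*Proof.* We have $v_p(y+H)=x+1+b$ and $sy+H=s(y+H)+(1-s)H$. Concavity gives
$$v_p(sy+H)\ge sx+1+b+(1-s)\Delta,\tag{8}$$
where
$$\Delta=v_p(H)-1-b=\int_0^y\big(v_p'(w)-v_p'(w+H)\big)\,dw .$$

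*Case 1: $z$ large and $s$ small.* Let $\ell=\log(1+\min\{H,p'\})$. By Lemma A.1(a),
$$v_{p'}(sy+H)\ge c_1\ell,\qquad x\le c_2\log(1+y).$$
Since $1+y\le cH$ and $y\le p'/s$, we have $\log(1+y)\le\ell+\log(1/s)+c$. Put $s_0=\min\{1/2,c_1/(4c_2)\}$. For $s\le s_0$, we get $2sx\le c_1\ell/2+c$. As $b$ is bounded,
$$A-(sx+b)\ge c_1\ell/2-c .$$
This is nonnegative when $z$ and $p'$ exceed constants depending only on $\rho$.

*Case 2: $z$ large and $s\ge s_0$.* By Lemma A.1(a), $v_p(y)-v_p(H)\le c$. So $\Delta\ge x-c$. From (8), Lemma A.1(b) and $\log(1/s)\le(1-s)/s_0$, we obtain
$$A\ge(1-s)(x-c).$$
Since $x\asymp\log(1+y)$, this is at least $\frac12(1-s)(x+b)$ for large $z$.

Together, these cases give a constant $L\ge1$, depending only on $\rho$, such that $A\ge\frac12(1-s)(sx+b)$ for $z\ge L$ and large $p'$.

*Case 3: $z\le L$.* For large $p'$, we have $m(p)\ge L+1$, and $H$ increases on $[0,L]$. If $w=\Phi(\xi)$ with $\xi\le z$, then $w+H(z)\ge\Phi(\xi+1)$. Hence $v_p'(w+H)\le v_p'(w)/\rho$, and
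$$\Delta\ge(1-1/\rho)x .$$
Moreover $1\le sy+H\le\Phi(L+1)\le c$. As $v_p'$ is bounded below on this range,
$$sy+H-1\le c\big(v_p(y+H)-v_p(1)\big)=c(x+b).$$
By (8) and Lemma A.1(c), for large $p'$,
$$A\ge(1-s)\big[(1-1/\rho)x-\varepsilon(x+b)\big].$$
We may assume that $\varepsilon$ is as small as we like. The claim for $x\le1/4$ follows. If $x>1/4$, then $x+b\le c_3x$, and the claim follows with $c_0=\min\{1/2,(1-1/\rho)/(2c_3)\}$. ∎

The lemma allows a small loss near $z=0$. We absorb it by perturbing the function used in Lemma A.3. The perturbation depends on $k$, but it enters only the proof, not the detector.

*Proof of Theorem 3.3.* By Theorem 3.1 and Proposition 3.1, it suffices to prove $\mathcal C(T_\pi)\le J_k(\pi)$ on $\mathcal M_k$. In this class, all scales and batch sizes are at most $k$. Define
$$\chi(x)=(x-1)\min\{x,1\},\qquad \eta_K=\eta\,(1-K/k),\qquad \phi_K(x)=x+\eta_K\chi(x).$$
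Here $\eta=\min\{1/2,\ c_0,\ c_\gamma e^{-a}/4\}$, where $c_\gamma$ is the constant of Lemma A.2 for $\gamma=1$. We apply Lemma A.4 with $\varepsilon=\eta/4$. Every parameter $\pi/K$ is at least $p_0$, so the largeness conditions below hold once $p_0$ is large in terms of $\rho$.

Each $\phi_K$ is convex and $C^1$, with $\phi_K(0)=0$ and $\phi_K'\ge1/2$. By convexity, step 4 can only increase the mean of $u$, so we ignore it. The reset in step 1 occurs where $u=b=0$, and does not affect (V2).

*Condition (V1).* Put $s=K/k$ and $p'=\pi/k$. Using $\chi(x)\le x$, Lemma A.1(b) and $s\log(1/s)\le1-s$,
$$\frac Kk\phi_K\big(J(\pi/K)\big)\le s\big(1+\eta(1-s)\big)\big(J(p')+c\log(1/s)\big)\le J(p')-(1-s)\big(\tfrac12J(p')-2c\big).$$
For large $p_0$ this is at most $J(p')$. So (V1) holds with $d=J_k(\pi)$.

*Condition (V2) for $j\ge K$.* Put $s=K/j$. The new value of $x$ is
$$x'=v_{\pi/j}(sy+H)=sx+1+b+A,$$
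where $A$ is as in Lemma A.4, and $A=0$ if $j=K$. Since $H\ge1$, we have $x'\ge1$, so $\chi(x')=x'-1$. After division by $j$, (V2) says that
$$Q:=\phi_j(x')-s\phi_K(x)-1-b\phi_K'(x)\ge0 .$$
Expanding,
$$Q=(1+\eta_j)A+s\big(\eta_jx-\eta_K\chi(x)\big)+b\big(\eta_j-\eta_K\chi'(x)\big).$$
Because $j\le k$,
$$0\le\eta_K-\eta_j\le\eta(1-s)\le\eta_K .$$
If $x>1/4$, we use $\chi(x)\le x$ and $\chi'\le1$ to get
$$Q\ge(c_0-\eta)(1-s)(sx+b)\ge0 .$$
If $x\le1/4$, then $\chi(x)\le0$ and $\chi'(x)\le-1/2$, so
$$Q\ge(\eta/2-2\varepsilon)(1-s)b=0 .$$

*Condition (V2) for $j<K$.* Now $x'=x+\alpha(1+b)+\Gamma/2$. By convexity and $\phi_K'\ge1/2$,
$$\phi_K(x')-\phi_K(x)\ge\big[\phi_K(x+\alpha)-\phi_K(x)\big]+\Gamma/4+\alpha b\,\phi_K'(x).$$
It suffices that the bracket plus $\Gamma/4$ be at least $\alpha$. If $Z\ge1$, then $x\ge1$, and the bracket alone is at least $\alpha$. If $Z<1$, the bracket is at least
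$$\phi_K(\alpha)\ge\alpha-\eta\alpha(1-\alpha),$$
and Lemma A.2 gives $\Gamma/4\ge\eta\alpha(1-\alpha)$.

Lemma A.3 now gives $\mathcal C(T_\pi)\le J_k(\pi)$. ∎

### A.6 Proof of Theorem 3.4

We use Lorden's theorem [5, Theorem 3]. Suppose that independent observations change from one law to another, with Kullback–Leibler information $I\in(0,\infty)$. Then the least worst-case delay, among rules with mean time to false alarm at least $\pi$, is asymptotic to $I^{-1}\log\pi$.

The function $f_q$ is strictly concave, with $f_q(0)=0$ and $f_q'(0)=\rho-1$. If $\rho>1$, then $f_q'(\rho-1)\le0$. So $I(q)>0$, and the maximizer $\zeta^*\in[-1/D,\infty)$ lies in the closed support of $\mu$.

*Lower bound.* We follow the duality argument of [12]. Put $r_j=q_j/(1+\zeta^*j)$ if $q_j>0$, and $r_j=0$ otherwise. Then $\sum_j jr_j=1+f_q'(\zeta^*)$. This equals $1$ if $\zeta^*>-1/D$. If $\zeta^*=-1/D$, then $q_D=0$ and the sum is at most $1$, and we increase $r_D$ to make it $1$.

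In both cases $q_j=(1+\zeta^*j)r_j$ for all $j$. So the information per unit time in $\mathsf P(r,q)\in\mathcal M(q)$ is
$$\sum_j\big(q_j\log(q_j/r_j)-q_j+r_j\big)=I(q).$$
Take as observations the records of successive unit intervals, including the uniform variables. For a detector $\tau$ with $\mathrm{ARL}\ge\pi$, the rule $\lfloor\tau\rfloor+1$ has mean time to false alarm at least $\pi$. Its worst-case delay is at most $1+\mathcal C(\tau)/\rho$. Lorden's theorem gives the lower bound.

*Upper bound.* After $\theta$, measure time by $\Lambda$. By the time-change theorem for point processes, the batches of the different sizes become independent Poisson processes of rates $q_j$, relative to the time-changed filtration. Expected event counts are $\rho$ times expected durations. Let $j_1\le j_2$ be the smallest and largest sizes charged by $q$.

We claim that, from any state, one of the following occurs within a bounded time, with probability bounded away from $0$:

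- the alarm is raised;
- $K=j_1=j_2$;
- a deposit of at least $\delta_0>0$ is made.

The bounds and $\delta_0$ depend on $\rho,D,q$, but not on the large parameter $\pi$.

Suppose that $\rho<1$. If $j_1=D$, the second event holds already. Otherwise, require the first batch to have size $j_1$ and to arrive between times $1$ and $2$. Just before it, $Z\ge\beta/D$, and Lemma A.2 applies.

Suppose that $\rho>1$. Require the first batch to have size $j_2$ and to arrive before time $1$. After it, $K\ge j_2$ and $x\ge1/D$. Since $\Psi'$ is bounded, $Z\ge z_0$ for a constant $z_0\in(0,1]$. If $K=j_1$, the second event holds. Otherwise, require the next batch to have size $j_1$ and to follow after a wait between $z_0/(4\beta)$ and $z_0/(2\beta)$. Just before it, $0<Z\le m-z_0/(4D)$. So the scale is not reset, and Lemma A.2 applies. This proves the claim.

By repeated trials, one of the three events occurs after expected time $O(1)$, uniformly in $\theta$ and the past.

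After the second event, the scale remains $j_1$. In that case $\zeta^*=(\rho-1)/j_1$ and $I(q)=\iota/j_1$. So (∗) and (2) give the required bound.

For the third event, let the deposit be made at $t_n$, and fix $0<\varepsilon<I(q)$. Choose a compact interval $V$ in the interior of the support of $\mu$, with $\mu(V)>0$, on which $f_q\ge I(q)-\varepsilon$. By Jensen's inequality,
$$\log S(t)\ge\log\big(\delta_0\mu(V)\big)+\frac1{\mu(V)}\int_V\log\frac{\mathcal E^\zeta(t)}{\mathcal E^\zeta(t_n)}\,\mu(d\zeta).$$
In the clock $\Lambda$, the last term is a Lévy process with bounded jumps and mean at least $I(q)-\varepsilon$. By Wald's identity, the right side reaches $\log\pi$ in expected time at most $(\log\pi+O(1))/(I(q)-\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

### A.7 Proof of Proposition 4.1

For part 1, apply the unit-jump formula to $N/k$. It remains to note that $\log p(m)\sim am$. For $\rho>1$, this is Lemma A.1(a). For $\rho<1$, the analogue of (4) gives $\widetilde W\asymp1$, because $\beta/\rho>1$. Hence $W(x)\asymp e^{ax}$.

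For part 2, let $\nu=\sum_jr_j$ and let $Z$ be the CUSUM process of the total count. Under $\mathbb P_\infty$, the Laplace exponent of $\sigma U$ is
$$\psi(s)=\sum_jr_j(e^{\sigma sj}-1)-\sigma s\beta .$$
Since $r$ charges two sizes, Jensen's inequality gives $\sum_j(r_j/\nu)\rho^{\nu j}>\rho$. This says that $\psi(a\nu)>0$. Choose $0<s<a\nu$ with $\psi(s)>0$.

The increments of $Z$ dominate those of $\sigma U$, and $Z\ge0$. So $e^{sZ(t)}-\psi(s)t$ is a submartingale. Optional stopping gives
$$\pi_m:=\mathrm{ARL}(T_{\rm C}(m))\le e^{s(m+D)}/\psi(s).$$
Under $\mathbb P_0$, $Z(t)/t\to|\rho-\beta|=\iota/a$ almost surely. Fatou's lemma gives
$$\mathcal C(T_{\rm C}(m))\ge(1-o(1))\,\rho am/\iota .$$
Now consider the CUSUM of the *number of batches*, calibrated to run length $\pi_m$. The mean batch size is $1/\nu$ both before and after the change. By (2), the delay of this rule is
$$\nu^{-1}J(\nu\pi_m)\le(1+o(1))\,\rho sm/(\nu\iota).$$
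The lower limit of the ratio is therefore at least $a\nu/s>1$. ∎
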